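# HOW SMALL CAN THE SAMPLE BE IN ROBUST LEARNING ON G-SETS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pęski shows that empirical risk minimization is consistent, from any fixed fraction of the observations, when the $G$-dimension of the family of models contains a generic set $S$. This paper asks how far the sample can be reduced. Suppose that observations are indexed by sets of $r$ vertices, that each carries a characteristic from an infinite set, and that the model is chosen from the sample alone. Let $S$ have $s$ indices on $v$ vertices and satisfy a balance condition, which holds for all squares and cubes. With binary outcomes and $n$ vertices of each type, the worst-case sample size is $n^{r-(v-r)/(s-2)+o(1)}$. Below this size, for a suitable family, no procedure is asymptotically better than a coin toss, even if the family contains the true model. Above it, a two-step version of empirical risk minimization is consistent. For outcomes in $[0,1]$, a single family satisfies Pęski's condition and allows no polynomial reduction of the sample.

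*Key words and phrases.* Statistical learning theory, sample complexity, higher-arity VC-dimension, bootstrap percolation.

## 1. INTRODUCTION

A statistician has to predict an outcome for every combination of a few objects: a customer and a movie, or a job and a team of workers. She holds a family of models $\mathcal M$ and pays for every combination that she observes. How many observations must she buy?

Pęski (n.d.) gives a combinatorial condition on $\mathcal M$ under which any fixed fraction of all combinations is eventually enough. The condition says that the models are constrained on every copy of a certain finite configuration $S$, whatever observable characteristics are attached to that copy. It leaves open how quickly the fraction may tend to zero.

The main result of this paper is a lower bound on the sample size that holds for every procedure. I prove it for binary outcomes, an infinite set of characteristics, and *balanced* configurations. A matching upper bound shows that its exponent is exact when the configuration is also generic. Balanced generic configurations include all cubes, and in the index spaces studied here, every family that satisfies Pęski's condition does so with some cube.

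The rest of the Introduction reviews earlier work and explains the result in the recommendation problem. Section 2 defines the model, and Section 3 lists examples. Sections 4 and 5 state the results for binary and compact outcomes. Section 6 discusses the assumptions. Proofs are in Section 7 and the Appendix.

### 1.1. Learning with a finite G-dimension

On product sets without characteristics, Pęski's dimension is the higher-arity VC-dimension studied by Chernikov, Palacín, and Takeuchi (2019). Their version of the Sauer–Shelah lemma already permits a polynomial saving in the sample size. Chernikov and Towsner (2020, 2025) prove a packing lemma for this dimension and apply it to learning from entire rows and columns. Coregliano and Malliaris (2025) characterize when an array can be completed from a fixed fraction of its entries.

Characteristics change the problem. A packing lemma gives a short list of candidate predictions, but the list depends on the characteristics of observations that the statistician has not seen. That ignorance of the distribution of instances can be costly is known from Dudley, Kulkarni, Richardson, and Zeitouni (1994) and Darnstädt, Simon, and Szörényi (2013). Here the cost has an exact exponent.

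The exponent comes from graph bootstrap percolation, in which an edge is added to a random graph whenever it completes a copy of a fixed graph. Balogh, Bollobás, and Morris (2012) and Bartha and Kolesnik (2020) found the threshold exponent for balanced graphs. Kolesnik et al. (2026) treat arbitrary graphs.

I borrow several tools. Lemma 3 adapts the witness-graph bound of the first two of these papers, together with the argument of Aizenman and Lebowitz (1988). The chains in the Appendix are their ladders. The characteristics in the lower bound are modeled on the secret-sharing scheme of Ito, Saito, and Nishizeki (1987). The two-step procedure is due to Hopkins, Kane, Lovett, and Mahajan (2022).

Two ingredients are new. The first is a family of models for which learning is as hard as percolation. The second is Proposition 1, which shows that no other family with the same balanced generic configuration has a larger exponent.

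### 1.2. Example: recommendations with observable characteristics

There are $n$ customers and $n$ movies. Each pair has a binary rating and a characteristic, such as a record of how the movie was presented to the customer. Fix $k\ge2$. Suppose that on every $k\times k$ square, under every assignment of characteristics, the family omits some pattern of ratings. The worst-case sample size turns out to be

$$n^{\,2-\frac{2k-2}{k^2-2}+o(1)}. \tag{1.1}$$

To see where this comes from, imagine that any $k^2-1$ entries of a square determine the last one, including its characteristic. If a fraction $\gamma$ of the entries is known, one more entry leads to about $n^{2k-2}\gamma^{k^2-2}$ new deductions. This number crosses one at the sample size (1.1). Below that size the deductions die out, and I use this to hide almost every rating. Above it, the omitted patterns, however they are chosen, rule out every model that agrees with a given model on the sample but is far from it.

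For $k=3$, the worst-case sample sizes at a fixed accuracy compare as follows.

| Method | Sample size |
|---|---|
| Pęski's theorem | $\gamma n^2$ suffices, for any fixed $\gamma>0$ |
| Higher-arity Sauer–Shelah lemma | $O(n^{5/3}\log n)$ suffices |
| Empirical risk minimization, misspecified models (Section 6.2) | $n^{3/2-o(1)}$ is necessary |
| **Best procedure (Theorems 1 and 2)** | $n^{10/7+o(1)}$ |
| All characteristics known in advance (Section 6.1) | $O(n)$ suffices |

## 2. MODEL AND ASSUMPTIONS

### 2.1. Indices

*Vertices* come in $d$ types, with a countable infinity of each type. Fix positive integers $r_1,\dots,r_d$ with sum $r\ge2$. An *index* is a set of $r$ vertices, $r_j$ of them of type $j$. Let $I$ be the set of indices, and let $G$ be the group of type-preserving permutations of the vertices.

A *copy* of $E\subseteq I$ is a set $g\cdot E$ with $g\in G$. Write $v(E)$ for the number of vertices that occur in $E$.

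Let $I_n$ consist of the indices formed from the first $n$ vertices of each type, and put $N=|I_n|=\Theta(n^r)$. In Pęski's terminology, the sets $I_n$ are local and form a generating sequence.

### 2.2. Worlds and procedures

Let $\Xi$ be the set of characteristics. The outcome space $Y$ is $\{0,1\}$, except in Theorem 3, where it is $[0,1]$. A *model* is a function $\theta:I\times\Xi\to Y$. A *world* on $I_n$ is a pair of functions $\xi:I_n\to\Xi$ and $\omega:I_n\to Y$. The risk of a model is

$$R(\theta)=\frac1N\sum_{i\in I_n}|\theta(i,\xi(i))-\omega(i)|.$$

The world is *well specified* for a family $\mathcal M$ if some model in $\mathcal M$ has risk zero.

The sample $A$ is a uniformly random $m$-element subset of $I_n$. A *procedure* knows $n$ and $\mathcal M$, observes $(i,\xi(i),\omega(i))$ for $i\in A$, and returns a model $\hat\theta$. It may randomize, and $\hat\theta$ need not belong to $\mathcal M$. Thus the prediction at $i$ may use the sample and $\xi(i)$. Empirical risk minimization (ERM) returns a model in $\mathcal M$ with the least average loss on $A$.

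**Definition 1.** A procedure is *consistent with sample sizes $(m_n)$* if, for every $\varepsilon>0$,

$$\sup_{\text{worlds on }I_n}P\Big(R(\hat\theta)>\inf_{\theta\in\mathcal M}R(\theta)+\varepsilon\Big)\to0.$$

### 2.3. Generic and balanced sets

The next two notions are Pęski's.

**Definition 2.** A finite $S\subseteq I$ belongs to $\dim_G\mathcal M$ if, for every copy $B$ of $S$ and every $\xi:B\to\Xi$, some binary labeling of $B$ is not of the form $i\mapsto\theta(i,\xi(i))$ with $\theta\in\mathcal M$. The set $S$ is *generic* if, for every $\varepsilon>0$ and all large $n$, each subset of $I_n$ with at least $\varepsilon N$ elements contains a copy of $S$.

Pęski requires the last property for one local set, depending on $\varepsilon$. Averaging over the copies of that set in $I_n$ shows that the two formulations agree.

The following condition is standard in graph bootstrap percolation.

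**Definition 3.** Let $S$ have $s\ge2$ indices and $v$ vertices, and put

$$\lambda=\lambda(S)=\frac{s-2}{v-r}.$$

Say that $S$ is *balanced* if $\lambda\ge1$ and

$$|E|-1\le\lambda\,(v(E)-r)\quad\text{for every nonempty proper subset }E\subset S. \tag{2.1}$$

Constants in asymptotic notation may depend on the index space, on $S$, and on fixed numerical parameters. They never depend on the family or the world.

## 3. EXAMPLES

### 3.1. Learning problems

Pęski's recommendation and marriage problems have $d=2$ and $r_1=r_2=1$. His higher products have $d=r$, his bundles of goods have $d=1$, and his team assignment problem has $d=2$ and $r_1=1$.

### 3.2. Cubes

Take $r$ disjoint sets of $k\ge2$ vertices each, with $r_j$ of the sets consisting of vertices of type $j$. The *cube* $Q_k$ consists of the $k^r$ indices with one vertex in each set.

Erdős (1964) proved that an $r$-partite $r$-uniform hypergraph with parts of size $q$ and no complete $k\times\dots\times k$ subhypergraph has $o(q^r)$ edges. Splitting type $j$ at random into $r_j$ parts therefore shows that $Q_k$ is generic.

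Conversely, $I_n$ contains a cube that occupies a fraction of it bounded away from zero, so every generic set lies in a cube. Hence, if $\dim_G\mathcal M$ contains a generic set, it contains a cube.

**Lemma 1.** *The cube $Q_k$ is balanced, with $\lambda=(k^r-2)/(r(k-1))$.*

*Proof.* The binomial expansion of $(1+(k-1))^r$ gives $\lambda\ge1$. Also $\lambda\le k^{r-1}-1$, because

$$2(k-1)(k^{r-1}-1)-(k^r-2)=(k-2)(k^{r-1}-2)\ge0.$$

Inequality (2.1) is immediate if $E$ uses all the vertices. Otherwise, let $E$ use $a_j$ vertices of the $j$th set, where we may assume $a_1\le k-1$. It suffices to show that

$$f(a)=\prod_ja_j-1-\lambda\sum_j(a_j-1)\le0.$$

Since $f$ is affine in each variable, we may assume that $b$ of $a_2,\dots,a_r$ equal $k$ and the rest equal 1. The resulting expression is convex in $b$, so only the endpoints need checking. At $b=0$ it is $(1-\lambda)(a_1-1)\le0$. At $b=r-1$ it is $1-(k-a_1)(k^{r-1}-\lambda)\le0$. ∎

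## 4. SAMPLE SIZE WHEN $Y=\{0,1\}$

### 4.1. Sufficient sample size

*Two-step ERM* splits the sample at random into parts $A_1$ and $A_2$. For each labeling of $A_1$ that $\mathcal M$ produces at the observed characteristics, it selects one model producing that labeling. Among the selected models, it minimizes the empirical risk on $A_2$.

**Theorem 1.** *Let $S$ be balanced and generic, let $S\in\dim_G\mathcal M$, and let $0<\alpha<1/\lambda(S)$. Suppose that $m_n\ge n^{r-\alpha}$ for large $n$. Then:*

*(a) ERM is consistent over well-specified worlds, however ties are broken.*

*(b) Two-step ERM, with a suitable split, is consistent over all worlds.*

### 4.2. Necessary sample size

The next theorem is the main result.

**Theorem 2.** *Let $S$ be balanced and let $\Xi$ be infinite. There is a family $\mathcal M$ with $S\in\dim_G\mathcal M$ and the following property. If*

$$m_n\le\frac{n^{r-1/\lambda(S)}}{(\log n)^{r+1}} \tag{4.1}$$

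*for large $n$, then for every procedure there are well-specified worlds on $I_n$ in which*

$$\mathbb E\,R(\hat\theta)\ge\tfrac12-o(1).$$

A coin toss achieves expected risk $1/2$, so the constant cannot be raised.

For balanced generic $S$ and infinite $\Xi$, the two theorems identify $r-1/\lambda(S)$ as the exact worst-case exponent of the sample size. For cubes it equals

$$r-\frac{r(k-1)}{k^r-2},$$

which gives (1.1) when $r=2$.

## 5. SAMPLE SIZE WHEN $Y$ IS COMPACT

Let $Y=[0,1]$. Following Pęski, a finite $T\subseteq I$ is *$\delta$-shattered* if there are $y\in Y$ and $\xi:T\to\Xi$ with the following property. For every $T'\subseteq T$, some model is within $\delta$ of $y$ on $T'$ and at distance at least $2\delta$ from $y$ on $T\setminus T'$. The $(G,\delta)$-dimension consists of the finite sets with no $\delta$-shattered copy.

Pęski's Theorem 3 states that any fixed sampling fraction suffices if this dimension contains a generic set for every $\delta>0$. That conclusion cannot be improved by any power of $n$.

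**Theorem 3.** *Let $Y=[0,1]$ and let $\Xi$ be infinite. There is a family whose $(G,\delta)$-dimension contains a generic set for every $\delta>0$, and for which no procedure is consistent with sample sizes $\lceil n^{r-\alpha}\rceil$, for any $\alpha>0$.*

## 6. DISCUSSION

### 6.1. The role of characteristics

Let $S\in\dim_G\mathcal M$ be generic. If $\xi$ is known on all of $I_n$, Lemma 4 supplies $2^{O(n^{r-1})}$ labelings that approximate all the models within a fixed accuracy $\delta$. By Hoeffding's inequality, minimizing the empirical risk over this list gives excess risk at most $3\delta$, with high probability, from $O(n^{r-1})$ observations.

The same holds for unknown $\xi$ if $\Xi$ is a fixed finite set. One applies the lemma to each constant assignment with accuracy $\delta/|\Xi|$ and combines the lists. Thus, for generic $S$ with $\lambda>1$, Theorem 2 requires $\Xi$ to be infinite.

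### 6.2. The need for a second step

Part (b) of Theorem 1 fails for ordinary ERM. In the recommendation problem, call every third movie *special*. Let $\mathcal M$ contain the zero model and all models, independent of characteristics, that equal 1 on special movies and have no $k\times k$ square of ones on the other movies.

A square that involves a special movie has two entries that are equal in every model. No other square can be labeled with all ones. Hence $Q_k\in\dim_G\mathcal M$.

Let $\omega$ be 0 on special movies and 1 elsewhere. Take $m=\lceil n^{2-\alpha}\rceil$ with $2/(k+1)<\alpha<2$. The expected number of squares in the sample is $O(n^{2k-\alpha k^2})=o(m)$. With probability tending to one, deleting $o(m)$ observations destroys all of them.

Some nonzero model then has empirical risk $1/3+o(1)$, against $2/3+o(1)$ for the zero model. So ERM chooses a nonzero model. Its true risk is $1-o(1)$, whereas that of the zero model is $2/3+o(1)$.

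### 6.3. What is not determined

I do not determine the factor $n^{o(1)}$, or the exponent for unbalanced sets such as very elongated rectangles. The construction uses very long binary strings as characteristics, and I do not know the least length that suffices.

## 7. PROOFS

### 7.1. Combinatorial result

A family $\mathcal D$ of sets *shatters* $B$ if every subset of $B$ equals $D\cap B$ for some $D\in\mathcal D$. A *$p$-random* set contains each index of $I_n$ independently with probability $p$.

**Proposition 1.** *Let $S$ be balanced and generic, $0<\alpha<1/\lambda(S)$, and $\varepsilon>0$. Let $\mathcal D$ be a family of subsets of $I_n$ that contains $\emptyset$ and shatters no copy of $S$. With probability $1-o(1)$, uniformly in $\mathcal D$, an $n^{-\alpha}$-random set meets every $D\in\mathcal D$ with $|D|\ge\varepsilon N$.*

The proof is in the Appendix.

### 7.2. Proof of Theorem 1

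Choose $\alpha<\alpha_1<\alpha_2<1/\lambda$, and let $A_1$ have $m'=\lceil n^{r-\alpha_1}\rceil$ elements. Fix a world and a model $\theta^*\in\mathcal M$ of least risk. The sets

$$D_\theta=\{i\in I_n:\theta(i,\xi(i))\ne\theta^*(i,\xi(i))\},\qquad\theta\in\mathcal M,$$

include $\emptyset$ and shatter no copy of $S$.

An $n^{-\alpha_2}$-random set has at most $m'$ elements with probability $1-o(1)$, and it can then be extended to a uniform $m'$-element set. By Proposition 1, with probability $1-o(1)$, every model in $\mathcal M$ that agrees with $\theta^*$ on $A_1$ has risk at most $R(\theta^*)+\varepsilon$. In a well-specified world, every empirical minimizer is such a model. This proves (a).

For (b), one of the at most $2^{m'}$ selected models agrees with $\theta^*$ on $A_1$. Given $A_1$, the set $A_2$ is a uniform sample from $I_n\setminus A_1$. Apply Hoeffding's (1963) inequality for sampling without replacement. Except with probability

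$$2^{m'+1}\exp\big(-2\varepsilon^2(m_n-m')\big)=o(1),$$

every selected model has empirical risk on $A_2$ within $\varepsilon$ of its average loss on $I_n\setminus A_1$. That average is within $m'/N=o(1)$ of its risk. The excess risk of the chosen model is therefore at most $3\varepsilon+o(1)$. ∎

### 7.3. Proof of Theorem 2

Call $C\subseteq I_n$ *closed* if no copy of $S$ in $I_n$ has exactly $s-1$ indices in $C$. Intersections of closed sets are closed. Define

$$\mathcal P_n=\{(C,i): i\in I_n\setminus C,\text{ and both }C\text{ and }C\cup\{i\}\text{ are closed}\}.$$

Each $x\in\{0,1\}^{\mathcal P_n}$ defines a world on $I_n$:

$$\xi_x(j)=\Big(n,\ \big(x_{C,i}\big)_{(C,i)\in\mathcal P_n:\ j\notin C\cup\{i\}}\Big),\qquad \omega_x(j)=\sum_{C:\,(C,j)\in\mathcal P_n}x_{C,j}\pmod 2.$$

Only countably many characteristics occur, so they can be identified with elements of $\Xi$.

Define $\theta_{n,x}(j,\xi)=1$ if $j\in I_n$, $\xi=\xi_x(j)$ and $\omega_x(j)=1$, and define $\theta_{n,x}(j,\xi)=0$ otherwise. Let $\mathcal M$ consist of all the models $\theta_{n,x}$. Each world $(\xi_x,\omega_x)$ is well specified.

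**Lemma 2.** *For any $x,x'\in\{0,1\}^{\mathcal P_n}$, the set on which both $\xi_x=\xi_{x'}$ and $\omega_x=\omega_{x'}$ is closed. Consequently, $S\in\dim_G\mathcal M$.*

*Proof.* Let $\mathcal P'$ be the set of coordinates at which $x$ and $x'$ differ. The characteristics agree exactly on the closed set

$$K=\bigcap_{(C,i)\in\mathcal P'}(C\cup\{i\}),$$

where an empty intersection means $I_n$. Let $J$ be the set on which the outcomes differ. For each $j\in J$ there is a pair $(C_j,j)\in\mathcal P'$. Since $K\subseteq C_j\cup\{j\}$, we have $K\setminus\{j\}=K\cap C_j$. Thus $K\setminus J=K\cap\bigcap_{j\in J}C_j$ is closed.

Now fix a copy $B$ of $S$, characteristics on $B$, and an index $h\in B$. Suppose that $\theta_{n,x}$ equals 1 on $B$ and that $\theta_{n',x'}$ equals 1 on $B\setminus\{h\}$. Then $B\subseteq I_n$, $n'=n$, and the two worlds agree on $B\setminus\{h\}$. By closedness they agree at $h$, so $\theta_{n,x'}$ equals 1 at $h$ as well. Hence the all-ones labeling and the labeling with a single zero at $h$ cannot both occur. ∎

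**Lemma 3.** *Assume (4.1). Let $A$ be the sample, and let $i$ be uniform in $I_n\setminus A$. With probability $1-o(1)$, there is $C\supseteq A$ with $(C,i)\in\mathcal P_n$.*

*Proof.* Put $A'=A\cup\{i\}$. I grow a set of *active* indices, partitioned into *clusters*. At first the active set is $A'$, and all clusters are singletons.

At each step, choose a copy $B\subseteq I_n$ of $S$ that has at least $s-1$ active indices and does not lie in one cluster. Activate all of $B$, and merge it with the clusters that it meets. Every step activates an index or reduces the number of clusters, so the process stops.

At the end, every copy with at least $s-1$ active indices lies in one cluster. So the final active set $C'$ is closed. If $\{i\}$ is still a cluster, then $C'\setminus\{i\}$ is also closed, and it serves as $C$. It remains to show that this happens with probability $1-o(1)$.

Let $w(K)=|K\cap A'|$ be the *weight* of a cluster $K$. I claim that, throughout the process,

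$$\lambda\,(v(K)-r)\le w(K)-1. \tag{7.1}$$

This holds initially. Suppose that $K$ is formed from $B$ and the clusters $K_1,\dots,K_b$. The sets $E_j=K_j\cap B$ are nonempty proper subsets of $B$, and $\sum_j|E_j|\ge s-1$. Moreover, $v(K)\le v+\sum_j(v(K_j)-v(E_j))$. By induction and (2.1),

$$\lambda(v(K)-r)\le s-2+\sum_j\big(w(K_j)-|E_j|\big)\le w(K)-1.$$

This proves (7.1). In particular, a cluster that is not a singleton has weight at least 2.

Call a set $W$ of $w$ indices *crowded* if $v(W)\le r+(w-1)/\lambda$. By (7.1), $K\cap A'$ is crowded for every cluster $K$. A step multiplies the largest weight by at most $s$. Put $w_0=\lceil\log n\rceil$. If the final cluster of $i$ is not a singleton, then $A'$ contains one of the following:

- a crowded set that contains $i$ and has size between 2 and $w_0$;
- a crowded set of size greater than $w_0$ and at most $sw_0$.

To specify a crowded $w$-element set containing a given index, first list $\lfloor(w-1)/\lambda\rfloor$ further vertices, allowing repetitions. Since $\lambda\ge1$, these and the given $r$ vertices span at most $\binom{r+w-1}{r}\le w^r$ indices. So the number of such sets is at most $\big((dn)^{1/\lambda}w^r\big)^{w-1}$.

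Let $\gamma=(m_n+1)/N$. Given $i$, any $w-1$ other indices all lie in $A$ with probability at most $\gamma^{w-1}$. Unconditionally, any $w$ indices all lie in $A'$ with probability at most $\gamma^w$. By (4.1),

$$\zeta:=(dn)^{1/\lambda}(sw_0)^r\gamma=O(1/\log n).$$

The two events therefore have total probability at most

$$\sum_{w\ge2}\zeta^{w-1}+N\sum_{w>w_0}\zeta^{w-1}=O(\zeta+N\zeta^{w_0})=o(1).\qquad∎$$

To finish the proof of the theorem, draw $x$ uniformly and independently of $(A,i)$. Condition on the procedure's randomization and on a pair $(A,i)$ for which Lemma 3 supplies a set $C$.

Flipping the coordinate $x_{C,i}$ changes no characteristic on $C\cup\{i\}$ and no outcome on $C$. It therefore leaves the sample data, $\xi_x(i)$, and the prediction at $i$ unchanged. But it reverses $\omega_x(i)$. Thus the conditional expected loss at $i$ is $1/2$.

The expected risk, averaged over $x$, is then at least $(1-m_n/N)(1/2-o(1))=1/2-o(1)$. Some $x$ attains at least this average. ∎

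### 7.4. Proof of Theorem 3

Let $\mathcal M_k$ be the family just constructed for $Q_k$, and put

$$\mathcal M=\{\theta/k: k\ge2,\ \theta\in\mathcal M_k\}.$$

Fix $\delta>0$, a copy $T$ of $Q_q$, characteristics on $T$, and $y\in Y$. Suppose that $\theta/k$ realizes a nonempty proper subset $T'$ in the definition of $\delta$-shattering. It must take two values at least $\delta$ apart. So $k\le1/\delta$, and $T'$ is the set of zeros or the set of ones of $\theta$ on $T$.

A subset of $T$ shattered by $\mathcal M_k$ contains no copy of $Q_k$, so it has $o(q^r)$ elements by Erdős's theorem. A family of VC-dimension $D$ has at most $\sum_{j\le D}\binom{|T|}{j}$ restrictions to $T$ (Sauer 1972, Shelah 1972). Hence only $2^{o(q^r)}$ subsets $T'$ are realized. For large $q$, the generic set $Q_q$ thus belongs to the $(G,\delta)$-dimension.

Given $\alpha>0$, choose $k$ with $1/\lambda(Q_k)<\alpha$. Then $\lceil n^{r-\alpha}\rceil$ satisfies (4.1). Use the worlds of Section 7.3 with outcomes divided by $k$. Every prediction $\hat y$ satisfies $|\hat y|+|\hat y-1/k|\ge1/k$. The flipping argument therefore gives well-specified worlds with expected risk at least $1/(2k)-o(1)$. This rules out consistency. ∎

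## APPENDIX A. PROOF OF PROPOSITION 1

Fix $S$, $\alpha$, $\varepsilon$ and $\mathcal D$ as in the proposition. Put $p=n^{-\alpha}$, and let $A$ be $p$-random.

I first approximate $\mathcal D$ by a short list of sets. Then I show that a member of $\mathcal D$ that misses $A$ must also miss a fixed proportion of each large set on the list. Applied to its own approximation, this gives a contradiction.

### A.1. Approximation

The following is a packing estimate of the kind proved by Chernikov and Towsner. It uses only that $S$ is generic and that no copy of $S$ is shattered.

**Lemma 4.** *For each $\delta>0$, there is a list of $2^{O(n^{r-1})}$ subsets of $I_n$ such that every $D\in\mathcal D$ differs from some set on the list in at most $\delta N$ indices.*

*Proof.* I use the one-inclusion theorem of Haussler, Littlestone, and Warmuth (1994). For a family of binary functions on a finite set $V$, it gives a rule that guesses $f(i)$ from $i$ and $f|_{V\setminus\{i\}}$. For each $f$ in the family, the number of points $i$ at which the rule errs is at most the size of the largest shattered set.

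Choose $q\ge r$ so that every subset of $I_q$ of density at least $\delta$ contains a copy of $S$. On each copy $V\subseteq I_n$ of $I_q$, fix the above rule for the indicator functions of $\mathcal D$. It makes at most $\delta|V|$ errors.

Let $P$ consist of $q-r_j$ of the first $n$ vertices of type $j$, for each $j$. For an index $i$ disjoint from $P$, the indices contained in $P\cup i$ form a copy $V$ of $I_q$, and all of them except $i$ meet $P$. So the restriction of $D$ to the $O(n^{r-1})$ indices that meet $P$ determines a guess for all of $D$.

If $(P,i)$ is a uniformly random disjoint pair, then $i$ is uniform in $V$, given $V$. Hence, for every $D$, some $P$ yields at most $\delta N$ errors. There are $n^{O(1)}2^{O(n^{r-1})}$ possible guesses. ∎

### A.2. Templates

Fix an integer $t\ge1$ with $t(v-r)(1-\alpha\lambda)\ge\alpha$. A *chain* consists of copies $B_1,\dots,B_t$ of $S$ and indices $h_0,\dots,h_t$ such that:

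- $h_{j-1}$ and $h_j$ are distinct elements of $B_j$;
- for $j\ge2$, the vertices common to $B_j$ and $B_1\cup\dots\cup B_{j-1}$ are exactly those of $h_{j-1}$.

A *template* is a pair $(L,Z)$ of one of two kinds:

1. $Z\subseteq S$, $|Z|\ge2$, and $L=S\setminus Z$.
2. $Z=\{h_t\}$ and $L=(B_1\cup\dots\cup B_t)\setminus\{h_1,\dots,h_t\}$, for a chain.

Keeping one chain from each $G$-orbit leaves finitely many templates.

**Lemma 5.** *For every template, every $z\in Z$, and every nonempty $E\subseteq L\cup\{z\}$,*

$$v(E)-r\ge\alpha(|E|-1). \tag{A.1}$$

*Proof.* For the first kind, $E$ is a proper subset of $S$, and (2.1) applies.

For the second kind, let $S_1,S_2$ be balanced with the same $\lambda$, and suppose that their common vertices are exactly those of a common index $h$. I claim that $T=(S_1\cup S_2)\setminus\{h\}$ is balanced with the same $\lambda$.

By (2.1), deleting $h$ from $S_a$ removes no vertex. Hence $v(T)=v(S_1)+v(S_2)-r$, which gives $\lambda(T)=\lambda$.

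Let $E$ be a nonempty proper subset of $T$, and put $E_a=E\cap S_a$. If one of these is empty, (2.1) is immediate. Otherwise, by symmetry, we may assume that $E_2\cup\{h\}\ne S_2$. Since $v(E)\ge v(E_1)+v(E_2\cup\{h\})-r$,

$$\lambda(v(E)-r)\ge(|E_1|-1)+|E_2|=|E|-1.$$

This proves the claim.

By induction along the chain, $L\cup\{h_t\}$ is balanced, so (A.1) holds for its proper subsets. The whole set has $t(s-2)+2$ indices and $t(v-r)+r$ vertices, and it satisfies (A.1) by the choice of $t$. ∎

For a template, put $u=v(L\cup Z)$. An *embedding* $\varphi$ is a type-preserving injection of these $u$ vertices into the vertices of $I_n$. It is *forbidden* if no $D\in\mathcal D$ is disjoint from $\varphi(L)$ and contains $\varphi(Z)$.

**Lemma 6.** *There is $c>0$ such that, for large $n$ and every $H\subseteq I_n$ with $|H|\ge\varepsilon N/2$, some template has at least $cn^u$ forbidden embeddings with $\varphi(Z)\subseteq H$.*

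*Proof.* A subset of $I_n$ of density at least a constant $\eta>0$ contains $\Omega(n^v)$ copies of $S$. Indeed, it has density at least $\eta/2$ in a random copy of $I_q$ with probability at least $\eta/2$. For a suitable fixed $q$, it then contains a copy of $S$ there. Any given copy of $S$ lies in the random copy of $I_q$ with probability $O(n^{-v})$.

For each copy $B\subseteq I_n$ of $S$, fix a set $\tau(B)\subseteq B$ that is not of the form $D\cap B$ with $D\in\mathcal D$. It is nonempty because $\emptyset\in\mathcal D$.

Starting from $H_t=H$, I construct sets $H_t\supseteq H_{t-1}\supseteq\dots\supseteq H_0$, each of density bounded away from zero. Consider the $\Omega(n^v)$ copies of $S$ in $H_j$. If at least half have $|\tau(B)|\ge2$, the pigeonhole principle gives the lemma with a template of the first kind.

Otherwise, $\Omega(n^v)$ of them have $|\tau(B)|=1$. In each such copy, call the element of $\tau(B)$ its *exit*, and choose another index as its *entry*. Every index lies in $O(n^{v-r})$ copies. Thus there is a set $H_{j-1}\subseteq H_j$ of $\Omega(N)$ indices, each of which is the entry of $\Omega(n^{v-r})$ of these copies.

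Suppose that the construction reaches $H_0$. Choose $h_0\in H_0$. Then, for $j=1,\dots,t$, choose a copy $B_j\subseteq H_j$ with entry $h_{j-1}$, and let $h_j$ be its exit. There are $\Omega(n^{v-r})$ choices at each step. Only $O(n^{v-r-1})$ of them use an earlier vertex outside $h_{j-1}$. This produces $\Omega(n^{r+t(v-r)})$ chains, and a fixed proportion of them lie in one $G$-orbit.

The corresponding embeddings are forbidden. Indeed, if $D\in\mathcal D$ misses $B_j\setminus\{h_j\}$, then it misses $h_j$, because $D\cap B_j\ne\{h_j\}$. So a member of $\mathcal D$ that misses $\varphi(L)$ successively misses $h_1,\dots,h_t$. ∎

### A.3. Counting sampled embeddings

Call an embedding *sampled* if $\varphi(L)\subseteq A$. Put $\mu=n^up^{|L|}$. For $z\in Z$, let $d_z(i)$ be the number of sampled embeddings with $\varphi(z)=i$.

**Lemma 7.** *Fix a template and $c>0$.*

*(a) Any fixed collection of at least $cn^u$ embeddings contains at least $c\mu/2$ sampled ones, except with probability $\exp(-\Omega(n^{r-\alpha}))$.*

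*(b) For each $z\in Z$, $\ \mathbb E\sum_id_z(i)^2=O(\mu^2/N)$.*

*Proof.* For two embeddings, let $F=\{j\in L:\varphi'(j)\in\varphi(L)\}$. Both are sampled with probability $p^{2|L|-|F|}$. For a given $F$, there are $O(n^{2u-v(F)})$ such pairs.

(a) The case $L=\emptyset$ is trivial. Otherwise, let $X$ count the sampled embeddings in the collection, so that $\mathbb EX\ge c\mu$. Let $\Delta$ be the sum of the above probabilities over ordered pairs from the collection with $F\ne\emptyset$, including equal pairs. Janson's inequality (Janson, Łuczak, and Ruciński 2000, Theorem 2.14) states that

$$P(X\le\mathbb EX/2)\le\exp\big(-(\mathbb EX)^2/(8\Delta)\big).$$

By (A.1),

$$\Delta=O\Big(\mu^2\sum_{F\ne\emptyset}n^{\alpha|F|-v(F)}\Big)=O(\mu^2n^{\alpha-r}).$$

(b) The sum counts pairs of sampled embeddings with $\varphi(z)=\varphi'(z)$. For a given $F$, possibly empty, there are $O(n^{2u-v(F\cup\{z\})})$ pairs of embeddings with this property. They contribute $O(\mu^2n^{\alpha|F|-v(F\cup\{z\})})$ to the expectation. By (A.1), this is $O(\mu^2n^{-r})$. ∎

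### A.4. Conclusion of the proof

Fix $\beta>0$, and take $c$ from Lemma 6. By Lemma 7(b) and Markov's inequality, there is a constant $K$ such that, with probability at least $1-\beta$,

$$\sum_id_z(i)^2\le K\mu^2/N\quad\text{for all templates and all }z\in Z. \tag{A.2}$$

Choose $0<\delta<\varepsilon/2$ with $s\sqrt{K\delta}<c/2$, and take the list of Lemma 4. For each listed $H$ with $|H|\ge\varepsilon N/2$, fix the template and the forbidden embeddings supplied by Lemma 6. By Lemma 7(a), each of these collections contains at least $c\mu/2$ sampled embeddings, except with probability

$$2^{O(n^{r-1})}\exp(-\Omega(n^{r-\alpha}))=o(1).$$

Here I use $\alpha<1/\lambda\le1$.

Suppose that these counts and (A.2) hold, and that some $D\in\mathcal D$ with $|D|\ge\varepsilon N$ misses $A$. Let $H$ be its approximation on the list, so that $|H|\ge\varepsilon N/2$ and $|H\setminus D|\le\delta N$. Every sampled embedding in the collection for $H$ has $\varphi(L)$ disjoint from $D$. Being forbidden, it sends some $z\in Z$ into $H\setminus D$. By the Cauchy–Schwarz inequality,

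$$\frac{c\mu}{2}\le\sum_{z\in Z}\sum_{i\in H\setminus D}d_z(i)\le s\sqrt{\delta N\cdot K\mu^2/N}<\frac{c\mu}{2},$$

a contradiction. The conclusion of the proposition therefore fails with probability at most $\beta+o(1)$. Since $\beta$ was arbitrary, the proof is complete. ∎
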